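# A Short Analysis of the Fast Gradient Method with Inexact Oracle: the Strongly Convex Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the convergence theorem of Devolder, Glineur and Nesterov for the fast gradient method with a $(\delta,L,\mu)$-oracle [2, Theorems 6 and 7]. The method and the assumptions are unchanged. The proof consists of one telescoping inequality and one elementary lemma on the weights, and covers $\mu=0$ and $\mu>0$ together.

One term of the theorem has to be corrected. The factor $k/3+2.4$ multiplying $\delta$ comes from an estimate that [2] states without proof. We obtain $k/3+1+\frac16\ln(k+1)$, which is smaller for $k\le 4446$ and larger afterwards. The other three estimates in the theorem are recovered or improved. A separate example shows that the theorem as printed is false for very large $k$, and that the coefficient $\frac16$ cannot be reduced.

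## 1 The oracle and the convergence theorem

We study the problem

$$f^*=\min_{x\in Q}f(x).\tag{1.1}$$

Here $f$ is convex, and $Q$ is a closed convex subset of a finite-dimensional space with a Euclidean norm $\|\cdot\|$. The minimum is attained at a point $x^*$.

### 1.1 Motivation and definition

The following model of inexact information was introduced in [3] for $\mu=0$ and in [2] for general $\mu$.

**Definition 1** Let $\delta\ge0$, $L>0$ and $0\le\mu\le L$. A $(\delta,L,\mu)$-oracle for $f$ answers each query $y\in Q$ with an affine function $\ell(x)=f_y+\langle g_y,x-y\rangle$ such that

$$\ell(x)+\frac\mu2\|x-y\|^2\ \le\ f(x)\ \le\ \ell(x)+\frac L2\|x-y\|^2+\delta\qquad\forall x\in Q.\tag{1.2}$$

We write $q=\mu/L$, with $1/\sqrt q=+\infty$ when $\mu=0$. The main result of [2] is its Theorem 7. It asserts that the Fast Gradient Method (FGM) with prox-function $d$ satisfies, for $k\ge1$,

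$$f(y_k)-f^*\le\min\Big(\frac4{k^2},\,e^{-k\sqrt q/2}\Big)Ld(x^*)+\min\Big(\frac k3+2.4,\ 1+\frac1{\sqrt q}\Big)\delta.\tag{1.3}$$

We prove (1.3) with $2.4$ replaced by $1+\frac16\ln(k+1)$. A change is unavoidable, since (1.3) fails with any absolute constant in place of $2.4$.

### 1.2 Earlier proofs

The proof in [2] has two parts.

The first part (Lemma 3 and Theorem 6 there) bounds the error in terms of the weights of the method, using Nesterov's estimate functions [6, 7]. It goes through optimality conditions, a three-point identity and a chain of minimization problems. We instead evaluate the upper bound in (1.2) at a single point. This device is not new. The point is the iterate of the one-projection, or similar triangles, methods of [10, 5]. The closest computation is that of Cohen, Diakonikolas and Orecchia [1, Lemma 3.2 and Theorem 3.4], which builds on [4]. Strongly convex one-projection methods with inexact information are analyzed in [9] and, with the same weights as here, in [11].

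The second part (Lemmas 4–7 and Remarks 9–10 there) estimates the weights. It solves their recurrence with the quadratic formula and compares them with an auxiliary geometric sequence. Two further lemmas compare them with the weights for $\mu=0$, for which the bound $k/3+2.4$ is then asserted.

Our main simplification is to replace this whole second part by Lemma 2 below. Three of its four estimates are the usual growth arguments, reduced to one line each. The fourth, which is the one left unproved in [2], follows for every $\mu$ at once by an induction on the reciprocal of the averaging coefficient. We know of no earlier proof of this estimate for these weights, and of no earlier counterexample to (1.3).

### 1.3 Paper structure

Section 2 contains the complete convergence proof. Section 3 shows that the logarithmic term is necessary, and is not used in Section 2.

## 2 Fast gradient method with $(\delta,L,\mu)$-oracle

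### 2.1 The method

Let $d$ be continuous and strongly convex with parameter $1$ on $Q$, with $\min_Q d=0$. Positive weights $\alpha_k$ and their sums $A_k$ are defined by

$$A_{-1}=0,\qquad A_k=A_{k-1}+\alpha_k,\qquad \alpha_k^2=A_k(1+qA_{k-1})\qquad(k\ge0).\tag{2.1}$$

In particular $\alpha_0=A_0=1$.

**Algorithm 1** FGM with $(\delta,L,\mu)$-oracle

Set $\psi_{-1}=Ld$ and $y_{-1}=z_{-1}=\arg\min_Q d$. For $k=0,1,\dots$:

1. Set $x_k=(A_{k-1}y_{k-1}+\alpha_kz_{k-1})/A_k$.
2. Query the oracle at $x_k$ to get $\ell_k$, with slope $g_k$.
3. Compute $y_k=\arg\min_{x\in Q}\{\ell_k(x)+\frac L2\|x-x_k\|^2\}$.
4. Set $\psi_k(x)=\psi_{k-1}(x)+\alpha_k[\ell_k(x)+\frac\mu2\|x-x_k\|^2]$ and compute $z_k=\arg\min_Q\psi_k$.

This is Algorithm 3 of [2], with the averaging step written at the start of the loop.

### 2.2 Convergence rate

The function $\psi_k$ is strongly convex with parameter $L+\mu A_k$, so it grows quadratically away from its minimizer on $Q$:

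$$\psi_k(x)-\psi_k(z_k)\ge\frac{L+\mu A_k}{2}\|x-z_k\|^2\qquad\forall x\in Q,\ k\ge-1.\tag{2.2}$$

Put $S_k=\frac1{A_k}\sum_{i=0}^kA_i$.

**Lemma 1** For every $k\ge0$, $\ f(y_k)-f^*\le Ld(x^*)/A_k+S_k\delta$.

*Proof.* The point $w=(A_{k-1}y_{k-1}+\alpha_kz_k)/A_k$ lies in $Q$, and $w-x_k=\frac{\alpha_k}{A_k}(z_k-z_{k-1})$. Hence

$$\begin{aligned}
A_k\big(f(y_k)-\delta\big)&\le A_k\Big[\ell_k(w)+\frac L2\|w-x_k\|^2\Big]\\
&=A_{k-1}\ell_k(y_{k-1})+\alpha_k\ell_k(z_k)+\frac{L+\mu A_{k-1}}2\|z_k-z_{k-1}\|^2\\
&\le A_{k-1}f(y_{k-1})+\big[\psi_k(z_k)-\psi_{k-1}(z_k)\big]+\big[\psi_{k-1}(z_k)-\psi_{k-1}(z_{k-1})\big].
\end{aligned}$$

The first line uses (1.2) and the minimality of $y_k$. The second uses (2.1). The third holds term by term, by (1.2), the definition of $\psi_k$, and (2.2).

Since $A_{-1}=0$ and $\psi_{-1}(z_{-1})=0$, summing gives

$$A_kf(y_k)-A_kS_k\delta\le\psi_k(z_k)\le\psi_k(x^*)\overset{(1.2)}{\le}Ld(x^*)+A_kf^*.\qquad\square$$

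**Lemma 2** For every $k\ge0$:

- (a) $A_k\ge(1+\sqrt q)^k$ and $S_k\le1+1/\sqrt q$;
- (b) $A_k\ge(k+2)^2/4$;
- (c) $S_k\le\frac k3+1+\frac16\ln(k+1)$.

*Proof.* (a) By (2.1), $\alpha_k\ge\sqrt q\,A_{k-1}$. Thus $A_k\ge(1+\sqrt q)A_{k-1}$ and, by summation, $\sqrt q\sum_{i<k}A_i\le A_k$.

(b) By (2.1), $\alpha_k\ge\sqrt{A_k}$. Thus $\sqrt{A_k}-\sqrt{A_{k-1}}\ge\alpha_k/(2\sqrt{A_k})\ge\frac12$, and we start from $A_0=1$.

(c) Let $t_k=A_k/\alpha_k\ge1$. For $k\ge1$, (2.1) gives

$$t_k^2-t_k=\frac{A_{k-1}}{1+qA_{k-1}}\le\frac{A_{k-1}}{1+qA_{k-2}}=t_{k-1}^2.$$

Let $T_k=1+\frac k2+\frac14\ln(k+1)$, so that

$$T_k-T_{k-1}-\frac12\ \ge\ \frac1{4(k+1)}\ \ge\ \frac1{8T_{k-1}}.$$

We prove by induction that $t_k\le T_k$ and $S_k\le(2T_k+1)/3$; the second inequality is (c). Both are equalities for $k=0$. If they hold for $k-1$, then

$$\Big(t_k-\frac12\Big)^2\le T_{k-1}^2+\frac14\le\Big(T_{k-1}+\frac1{8T_{k-1}}\Big)^2\le\Big(T_k-\frac12\Big)^2.$$

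So $t_k\le T_k$. As $2T_{k-1}+1\le2T_k$, we also get

$$S_k=1+\Big(1-\frac1{t_k}\Big)S_{k-1}\le1+\Big(1-\frac1{T_k}\Big)\frac{2T_k}3=\frac{2T_k+1}3.\qquad\square$$

Inserting Lemma 2 into Lemma 1 proves the convergence theorem.

**Theorem 1** With any $(\delta,L,\mu)$-oracle, the FGM satisfies, for all $k\ge0$,

$$f(y_k)-f^*\le\min\Big(\frac4{(k+2)^2},\,(1+\sqrt q)^{-k}\Big)Ld(x^*)+\min\Big(\frac k3+1+\frac{\ln(k+1)}6,\ 1+\frac1{\sqrt q}\Big)\delta.$$

**Remark 1** Lemma 1 is exactly Theorem 6 of [2]. Since $\ln(1+s)\ge s/2$ on $[0,1]$, the first term in Theorem 1 never exceeds the first term in (1.3).

**Remark 2** Theorem 1 gives (1.3) as printed when $\ln(k+1)\le8.4$, that is, for $k\le4446$. It gives (1.3) for all $k$ when $L/\mu\le2\cdot10^6$, because then $1+1/\sqrt q\le k/3$ for $k>4446$. The correction changes none of the orders of complexity derived in [2].

## 3 Lower bound on the accumulation of errors

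Formula (3.2) below already disproves the estimate $S_k\le k/3+2.4$ of [2, Remark 10]. This alone would leave open that (1.3) holds for some other reason. The next theorem excludes that possibility.

**Theorem 2** There is an absolute constant $C$ with the following property. For every sufficiently large $n$, there are an affine function $f$ on a simplex $Q\subset\mathbb R^{n+1}$ and a $(\delta,1,\mu)$-oracle with $\delta>0$ for which the FGM with $d=\frac12\|\cdot\|^2$ satisfies

$$f(y_n)-f^*>\frac{4d(x^*)}{n^2}+\Big(\frac n3+\frac{\ln n}6-C\sqrt{\ln n}\Big)\delta.\tag{3.1}$$

One can take $\mu=0$, or any sufficiently small $\mu>0$.

As in classical lower bounds [6], each oracle call brings in a new coordinate. The oracle error pushes $z_k$ away from the solution in that coordinate, and the later gradients bring it back exactly at step $n$.

*Proof.* Take $L=1$, and take $\mu=0$ until Step 6. Then $A_k=\alpha_k^2$. Set $\alpha_{-1}=0$. All implied constants are absolute.

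**Step 1: The weights.** We have

$$\alpha_k-\alpha_{k-1}=\frac{\alpha_k}{\alpha_k+\alpha_{k-1}}\in\Big[\frac12,1\Big],$$

and, for $k\ge1$,

$$\alpha_k=\frac12+\sqrt{\alpha_{k-1}^2+\frac14}=\alpha_{k-1}+\frac12+\frac1{8\alpha_{k-1}}+O(k^{-3}).$$

Summing gives $\alpha_k=k/2+O(\ln k)$. Substituting this and summing again gives the known expansion $\alpha_k=\frac k2+\frac14\ln k+O(1)$ (see also [8]). Moreover $\alpha_k^3-\alpha_{k-1}^3=\frac32A_k+O(\alpha_k)$. Summing this and dividing by $A_n$, we obtain

$$S_n=\frac23\alpha_n+O(1)=\frac n3+\frac{\ln n}6+O(1).\tag{3.2}$$

Fix $n$ and let $B_k=A_n-A_{k-1}=\alpha_k+\dots+\alpha_n$. For $0\le k<n$,

$$B_k\ge B_{k+1}=\alpha_n^2-\alpha_k^2\ge\alpha_n(\alpha_n-\alpha_k)\ge\frac{\alpha_n(n-k)}2.\tag{3.3}$$

For $-1\le k<n$, put $\lambda_k=\sum_{i=0}^k1/B_i$ and $b_k=(1-\lambda_k)\alpha_k$. By (3.3), $\lambda_k=O(\ln n/n)$, so we may assume $\lambda_k\le\frac12$. For $0\le k<n$,

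$$b_k-b_{k-1}=(1-\lambda_{k-1})(\alpha_k-\alpha_{k-1})-\frac{\alpha_k}{B_k}\in[-1,1].\tag{3.4}$$

**Step 2: The problem.** Define positive vectors $\nu,p\in\mathbb R^n$, indexed by $0\le i<n$, by

$$p_i=b_i\nu_i,\qquad p_i\nu_i=\frac{\alpha_i}{B_iB_{i+1}}=\frac1{B_{i+1}}-\frac1{B_i}.\tag{3.5}$$

Let $a>0$ satisfy $a^2=1/(n\sqrt{\ln n})$, and put $R=aA_n$. We take

$$Q=\{(u,r)\in\mathbb R^n\times\mathbb R:\ u\ge0,\ \langle\nu,u\rangle\le r/R\le1\},\qquad f(u,r)=\langle p,u\rangle+a(R-r).$$

Then $x_0=0$, $x^*=(0,R)$ and $f^*=0$. The oracle accuracy will be

$$\delta=\frac12\Big(1+\frac{8n}{A_n}+\frac1{a^2A_n}\Big)=\frac12+O\Big(\frac{\sqrt{\ln n}}n\Big).\tag{3.6}$$

**Step 3: The trajectory.** Define $z_{-1}=0$, $z_n=x^*$, and

$$z_k=\big(B_{k+1}(p_0,\dots,p_k,0,\dots,0),\ aA_k\big)\qquad(0\le k<n).$$

Let $\omega=(\nu,-1/R)$, so that $\langle\omega,x\rangle\le0$ on $Q$. By (3.5), $B_{k+1}\sum_{i\le k}p_i\nu_i=A_k/A_n$. Hence $\langle\omega,z_k\rangle=0$ for $k<n$, and every $z_k$ lies in $Q$.

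Put $g_k=(z_{k-1}-z_k)/\alpha_k$. Then $g_n=\nabla f=(p,-a)$ and

$$g_k=\big((p_0,\dots,p_{k-1},-B_{k+1}p_k/\alpha_k,0,\dots,0),\ -a\big)\qquad(k<n).$$

Given these slopes, the FGM produces the points $z_k$ above, together with $y_k=\frac1{A_k}\sum_{i=0}^k\alpha_iz_i$. Indeed, the unconstrained minimizers in its steps 4 and 3 are, by induction,

$$-\sum_{i=0}^k\alpha_ig_i=z_k\qquad\text{and}\qquad x_k-g_k=\frac{A_{k-1}y_{k-1}+\alpha_kz_k}{A_k},$$

and both lie in $Q$.

Thus $x_k$ is a convex combination of $z_{-1},\dots,z_{k-1}$ with positive weight on $z_{k-1}$. It satisfies $\langle\omega,x_k\rangle=0$. Its coordinates $u_i$ vanish for $i\ge k$, and $u_{k-1}>0$ if $k\ge1$. In particular, $x_0,\dots,x_n$ are distinct.

**Step 4: The oracle.** At $x_k$ with $k<n$, the oracle returns $\ell_k(x)=f(x_k)+\langle g_k,x-x_k\rangle$. At every other point it returns the affine function $f$ itself. We must check (1.2) for

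$$f(x)-\ell_k(x)=\langle\nabla f-g_k,x-x_k\rangle,\qquad k<n.$$

The vector $\nabla f-g_k$ is nonnegative and supported on the coordinates $u_i$ with $i\ge k$. On these coordinates $x_k$ vanishes and every $x\in Q$ is nonnegative. This gives the lower bound.

For the upper bound, let $h=\nabla f-b_{n-1}\omega$. Since $\langle\omega,x-x_k\rangle\le0$ on $Q$,

$$f(x)-\ell_k(x)\le\langle h-g_k,x-x_k\rangle\le\frac12\|x-x_k\|^2+\frac12\|h-g_k\|^2.$$

It suffices to show that $\|h-g_k\|^2\le2\delta$. Using $\langle\omega,g_k\rangle=0$, then (3.5), summation by parts and (3.4), we find

$$\begin{aligned}
\|h-g_k\|^2-\|h\|^2&=\|g_k\|^2-2\langle\nabla f,g_k\rangle\\
&=-a^2+\frac{b_k}{\alpha_k}+\frac{b_k}{B_k}-\sum_{i<k}b_i\Big(\frac1{B_{i+1}}-\frac1{B_i}\Big)\\
&=-a^2+1-\lambda_k+\sum_{i=0}^k\frac{b_i-b_{i-1}}{B_i}\ \le\ 1-a^2.
\end{aligned}$$

Since $b_i\ge\alpha_i/2$, we have $\nu_i^2\le2/B_{i+1}^2$. By (3.3) and (3.4), each of the first $n$ coordinates of $h$ therefore satisfies

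$$h_i^2=(b_i-b_{n-1})^2\nu_i^2\le\frac{2(n-i)^2}{B_{i+1}^2}\le\frac8{A_n}.$$

The square of the last coordinate is $(b_{n-1}/R-a)^2\le a^2+1/(a^2A_n)$. Adding these bounds gives $\|h-g_k\|^2\le2\delta$.

**Step 5: The final error.** Put $W_i=\sum_{k=i}^{n-1}\alpha_kB_{k+1}$. As $f$ is affine and $f(z_n)=0$,

$$A_nf(y_n)=\sum_{k<n}\alpha_kB_{k+1}\Big(a^2+\sum_{i\le k}p_i^2\Big)=a^2W_0+\sum_{i<n}p_i^2W_i.$$

By (3.3),

$$2W_i=B_i^2-\sum_{k=i}^n\alpha_k^2\ge B_i^2-\alpha_i^2-\alpha_nB_{i+1}=B_{i+1}(B_i+\alpha_i-\alpha_n)\ge\Big(1-\frac1{\alpha_n}\Big)B_iB_{i+1}.$$

We have $B_0B_1=A_n(A_n-1)$ and $p_i^2B_iB_{i+1}=(1-\lambda_i)A_i$. Furthermore,

$$\sum_{i<n}\lambda_iA_i\le\alpha_n\sum_{j<n}\frac1{B_j}\sum_{i=j}^{n-1}\alpha_i\le n\alpha_n\le2A_n.$$

Together these give

$$2f(y_n)\ge\Big(1-\frac1{\alpha_n}\Big)\big(a^2(A_n-1)+S_n-3\big)=a^2A_n+S_n-O(1).$$

On the other hand, Step 1 and (3.6) give

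$$\frac{4d(x^*)}{n^2}=\frac{a^2A_n}2\Big(\frac{2\alpha_n}n\Big)^2=\frac{a^2A_n}2+O(\sqrt{\ln n}),\qquad S_n\delta=\frac{S_n}2+O(\sqrt{\ln n}).$$

Hence $f(y_n)-f^*\ge4d(x^*)/n^2+S_n\delta-O(\sqrt{\ln n})$. With (3.2) and $\delta\ge\frac12$, this proves (3.1) for $\mu=0$.

**Step 6: Positive $\mu$.** Keep $f$, $Q$ and the functions $\ell_0,\dots,\ell_{n-1},\ell_n=f$. Run the FGM with parameter $\mu$ on these same slopes. Its iterates $x_k^\mu,y_k^\mu$ do not depend on the constant terms of the answers. They are continuous in $\mu$, because the weights are continuous and each minimization is a Euclidean projection onto $Q$. So $\eta=\max_{k\le n}\|x_k^\mu-x_k\|$ tends to $0$ with $\mu$, and the points $x_k^\mu$ are distinct for small $\mu$.

Let $D$ be the diameter of $Q$. Let the oracle return $\ell_k-\mu D^2/2$ at $x_k^\mu$, and $f-\mu D^2/2$ elsewhere. Since

$$\frac12\|x-x_k\|^2\le\frac12\|x-x_k^\mu\|^2+D\eta\qquad\forall x\in Q,$$

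this is a $(\delta+D\eta+\mu D^2/2,\,1,\,\mu)$-oracle. As $\mu\to0$, its accuracy tends to $\delta$ and $f(y_n^\mu)$ tends to $f(y_n)$. The strict inequality (3.1) therefore persists for all sufficiently small $\mu>0$. $\square$
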